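\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Hc}{\mathcal{H}}
\DeclareMathOperator{\osc}{osc}

\title{The generalization gap of the Gibbs algorithm\\ up to a fast-rate remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
At low temperatures the generalization gap of a hypothesis drawn from the Gibbs
posterior is known to be at most of order $\sqrt{\Lambda/n}$, where $e^{-\Lambda}$
measures the prior volume of hypotheses with comparable empirical error. For bounded
losses this paper replaces the square root by a remainder of order $\Lambda/n$ and a
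data-dependent term, which records how much better a subsample can be fitted. The new
bound is sharp for every prior and every data distribution: up to remainders of the same
kind and a confidence term, it does not exceed the true gap of the algorithm on the
subsample. The order $\Lambda/n$ is optimal. The proof rests on a Gaussian approximation
of the expected maximum of $N$ sums of bounded variables, whose error is $O(\ln N)$ for
every sample size and every covariance.
\end{abstract}

\section{Introduction}

A single draw $h$ from the Gibbs posterior is the idealized output of many stochastic
training procedures, and one would like to read from the training sample $\x$ by how much
its true error $L(h)$ exceeds its empirical error $\hat L(h,\x)$. Data-independent bounds
do this only while the inverse temperature $\beta$ is below the sample size $n$. For
$\beta>n$ \citet{maurer2025} introduced a complexity $\Lambda$, roughly the negative
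logarithm of the prior volume of hypotheses which fit the data as well as $h$. For losses
in $[0,1]$ the main theorem of that paper gives, with high probability and up to
logarithmic terms,
\begin{equation}
L(h)-\hat L(h,\x)\lesssim \sqrt{\frac{\hat L(h,\x)\,\Lambda}{n}}+\frac{\Lambda}{n}.
\label{old}
\end{equation}
Here $\Lambda$ may be replaced by the exact log-density of the posterior
\citep{rivasplata2020}, which \citet{maurer2026} express by training errors at higher
temperatures. The form of (\ref{old}) remains the same.

Unless the data are nearly interpolated, the square root dominates. It comes from an
exponential moment which is computed for each hypothesis separately, and which therefore
cannot see whether different hypotheses err on the same examples. The true gap may be
nearly as small as the square of the bound.

We replace the square root by a term which is sharp in every learning problem. In the
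simplest case $\beta\ge n$, and the algorithm is run a second time on a quarter $\x'$ of
the sample, with output $h'$. Then with probability at least $1-\delta$
\begin{equation}
L(h)-\hat L(h,\x)\le \hat L(h,\x)-\hat L(h',\x')
+O\left(\frac{\Lambda}{n}+\sqrt{\frac{\ln(n/\delta)}{n}}\right).
\label{new}
\end{equation}
The complexity now enters only at the fast rate, without any assumption of low noise,
margin or convexity. Conversely, the difference of the two training errors is at most
half the true gap of $h'$, up to a remainder of the same kind. This provides a lower
bound, the search for which was proposed by \citet{maurer2025}. The general theorem holds
for all temperatures and subsample sizes, and for $\beta\ge n$ it implies (\ref{old}) up
to constants.

The main technical step is a central limit theorem for expected maxima (Theorem
\ref{Theorem Gauss}). The customary Lindeberg argument would give $(\Lambda/n)^{2/3}$ in
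(\ref{new}), and we obtain the optimal exponent $1$ without logarithmic loss.

Section \ref{Section prelim} fixes the notation and Section \ref{Section main} contains
the main result. Section \ref{Section interpretation} compares it to (\ref{old}) and
shows in what sense it is optimal. Section \ref{Section other} derives consequences for
learning curves, Section \ref{Section beyond} treats other algorithms, and Section
\ref{Section related} discusses earlier work.

\section{Preliminaries\label{Section prelim}}

The data lie in a measurable space $\mathcal X$ and have law $\mu$. The hypotheses lie in
a measurable space $\Hc$ with a prior probability measure $\pi$, and the loss
$\ell:\Hc\times\mathcal X\to[0,1]$ is jointly measurable. For $\x\in\mathcal X^n$ the
true loss, the empirical loss and the \textit{gap} of $g\in\Hc$ are
\[
L(g)=\E_{x\sim\mu}[\ell(g,x)],\qquad
\hat L(g,\x)=\frac1n\sum_{i=1}^n\ell(g,x_i),\qquad
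\Delta(g,\x)=L(g)-\hat L(g,\x).
\]
The same symbols are used for samples of any size. The prior distribution function of the
empirical loss and its quantiles are
\[
\hat\varphi(r,\x)=\pi\{g:\hat L(g,\x)\le r\},\qquad
\hat r(t,\x)=\min\{r:\hat\varphi(r,\x)\ge e^{-t}\}\quad(t\ge0).
\]
Thus $\hat r(t,\x)\in[0,1]$ is the smallest training error achieved by a set of
hypotheses of prior volume $e^{-t}$. It is non-increasing in $t$.

For $\beta>0$ the \textit{partition function} and the \textit{free energy} are
\[
Z_\beta(\x)=\int e^{-\beta\hat L(g,\x)}d\pi(g),\qquad
A_\beta(\x)=-\beta^{-1}\ln Z_\beta(\x).
\]
The \textit{Gibbs posterior} $\hat G_\beta(\x)$ has, relative to $\pi$, the log-density
\begin{equation}
I_\beta(h,\x)=\beta\big(A_\beta(\x)-\hat L(h,\x)\big).
\label{density}
\end{equation}
The inequality $Z_\beta(\x)\ge e^{-\beta r}\hat\varphi(r,\x)$, valid for all $r$, gives
\begin{align}
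\hat r(t,\x)&\ge A_\beta(\x)-t/\beta, \label{quantile}\\
I_\beta(h,\x)&\le\Lambda_\beta(h,\x):=\inf_{r\in\mathbb R}
\Big(\beta r+\ln\frac1{\hat\varphi(\hat L(h,\x)+r,\x)}\Big). \label{Lambda}
\end{align}
The quantity $\Lambda_\beta$ is the complexity of \citet{maurer2025}. Integrating the
density over the set where it is below $e^{-u}$ shows that
\begin{equation}
\Pr_{h\sim\hat G_\beta(\x)}\{I_\beta(h,\x)<-u\}\le e^{-u}.
\label{lower tail}
\end{equation}

Theorem 3.1 of \citet{maurer2025} states that for measurable $F$, with probability at
least $1-\delta$ in $\x\sim\mu^n$ and $h\sim\hat G_\beta(\x)$,
\begin{equation}
F(h,\x)\le\Lambda_\beta(h,\x)+\ln\E_{\x}\E_{g\sim\pi}\big[e^{F(g,\x)}\big]+\ln(1/\delta).
\label{source}
\end{equation}
With $F=n\kappa(\hat L,L)$, where $\kappa$ is the relative entropy of Bernoulli
variables, the second term is at most $\ln(2\sqrt n)$ for $n\ge8$, and (\ref{old})
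follows.

\section{A generalization bound with fast-rate remainder\label{Section main}}

We compare the training sample to a second sample of different size. The joint
distribution of the two is arbitrary, so the second may be part of the first.

\begin{theorem}
\label{Theorem Main}
Let $m\ne n$ be positive integers, $\beta>0$ and $\delta\in(0,1)$. Let $\x\sim\mu^n$,
$h\sim\hat G_\beta(\x)$ and $\x'\sim\mu^m$, and set
\[
u=\ln\frac{7\max\{m,n\}^2}{\delta},\qquad t=\max\{I_\beta(h,\x),0\}+2u.
\]
Then with probability at least $1-\delta$
\[
\left(\sqrt{\frac nm}-1\right)\Delta(h,\x)\le
\hat L(h,\x)-\hat r(t,\x')+\frac{28\,t}{\min\{m,n\}}+\sqrt{\frac{8uL(h)}{m}}.
\]
The same holds with $\Lambda_\beta$ in place of $I_\beta$ in the definition of $t$.
\end{theorem}

The proof uses the following Gaussian approximation, which is proved in Appendix
\ref{Appendix Gauss}. We write $\max z$ for the largest coordinate of a vector $z$.

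\begin{theorem}
\label{Theorem Gauss}
Let $W,W_1,\dots,W_n$ be iid random vectors in $[0,1]^N$ and
$S_n=\sum_{i=1}^n(\E W-W_i)$. Let $\Gamma$ be a centered Gaussian vector with the
covariance of $W$, and let $c\in\mathbb R^N$.

(i) We have
\[
\big|\E\max(c+S_n)-\E\max(c+\sqrt n\,\Gamma)\big|\le13\ln N.
\]

(ii) If all coordinates of $\E W$ are at most $v$, then for $u>0$ and either choice of
sign, with probability at least $1-e^{-u}$,
\[
\pm\big(\max(c+S_n)-\E\max(c+\sqrt n\,\Gamma)\big)\le14\ln N+\sqrt{2nvu}+u/3.
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{Theorem Main}]
Write $n_0=\min\{m,n\}$ and note that $u\ge\ln28>3$. Define
\[
f(g,\x)=L(g)-\sqrt{n/m}\,\Delta(g,\x)=\hat L(g,\x)-\big(\sqrt{n/m}-1\big)\Delta(g,\x).
\]
As a process indexed by $g$ this has the same mean and covariance as $\hat L(g,\x')$. We
have to show that
\begin{equation}
\hat r(t,\x')\le f(h,\x)+28t/n_0+\sqrt{8uL(h)/m}.
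\label{goal}
\end{equation}

\textit{Step 1: finitely many hypotheses.} Fix a nonempty list of at most $N$ hypotheses
$g_k$ with $L(g_k)\le v$. Let $W=(\ell(g_k,x))_k$ with $x\sim\mu$, and put
$\omega=\E\min_k\big(L(g_k)-\Gamma_k/\sqrt m\big)$. We apply Theorem \ref{Theorem Gauss}
(ii) to $\x'$ with $c_k=-mL(g_k)$ and to $\x$ with $c_k=-\sqrt{nm}\,L(g_k)$. Each of the
inequalities
\begin{align*}
\min_k\hat L(g_k,\x')&\le\omega+\frac{14\ln N+\sqrt{2mvu}+u/3}{m},\\
\omega&\le\min_kf(g_k,\x)+\frac{14\ln N+\sqrt{2nvu}+u/3}{\sqrt{nm}}
\end{align*}
then fails with probability at most $e^{-u}$. So with probability at least $1-2e^{-u}$
\begin{equation}
\min_k\hat L(g_k,\x')\le\min_kf(g_k,\x)+\epsilon(N,v),\qquad
\epsilon(N,v):=\frac{28\ln N+2u/3}{n_0}+\sqrt{\frac{8vu}{m}}.
\label{finite}
\end{equation}

\textit{Step 2: prior volumes.} For $i,j\in\{1,\dots,n\}$ let
\[
\Hc_i=\{g:L(g)\le i/n\},\qquad \psi_i(r,\x)=\pi\{g\in\Hc_i:f(g,\x)\le r\},
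\]
and let $N_j=\lceil e^j\rceil\le2e^j$ and $\epsilon_{ij}=\epsilon(N_j,i/n)$. We claim
that with probability at least $1-6e^{-u}$, simultaneously for all $r\in\mathbb R$,
\begin{equation}
\psi_i(r,\x)\ge e^{-j}\quad\Longrightarrow\quad
\hat\varphi(r+\epsilon_{ij},\x')\ge e^{-j-2}.
\label{transfer}
\end{equation}
Draw a list of $N_j$ hypotheses independently from $\pi$. Call it \textit{bad} for
$(\x,\x')$ if it has members in $\Hc_i$ and these members violate (\ref{finite}) with
$N=N_j$ and $v=i/n$. By Step 1 every fixed list is bad with probability at most
$2e^{-u}$. By Fubini's theorem and Markov's inequality, with probability at least
$1-6e^{-u}$ in $(\x,\x')$ the bad lists have $\pi^{N_j}$-measure at most $1/3$.

Fix such samples and suppose $\psi_i(r,\x)\ge e^{-j}$. With probability at least $1-1/e$
the list contains some $g\in\Hc_i$ with $f(g,\x)\le r$. With probability at least
$1-1/e-1/3>0.29$ it therefore contains some $g$ with
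$\hat L(g,\x')\le r+\epsilon_{ij}$. A union bound gives
$N_j\,\hat\varphi(r+\epsilon_{ij},\x')\ge0.29$, and (\ref{transfer}) follows because
$0.29/2>e^{-2}$.

\textit{Step 3: the drawn hypothesis.} The set $J=\{r:\psi_i(r,\x)<e^{-j}\}$ is an
interval unbounded to the left. Hence $B_{ij}(\x)=\{g\in\Hc_i:f(g,\x)\in J\}$ has prior
measure $\sup_{r\in J}\psi_i(r,\x)\le e^{-j}$, and
\begin{equation}
\Pr\{h\in B_{ij}(\x)\text{ and }I_\beta(h,\x)\le j-u\}\le e^{j-u}e^{-j}=e^{-u}.
\label{rank}
\end{equation}
With probability at least $1-7n^2e^{-u}\ge1-\delta$ all the implications
(\ref{transfer}) hold and none of the events in (\ref{rank}) occurs. In this case choose
\[
i=\max\{1,\lceil nL(h)\rceil\},\qquad j=\lceil t-u\rceil .
\]
Then $h\in\Hc_i$, $I_\beta(h,\x)\le j-u$ and $j+2\le t$.

If $j>n$, then $28t/n_0\ge1+\sqrt{n/m}$, and (\ref{goal}) holds because $\hat r\le1$ and
$f\ge-\sqrt{n/m}$. If $j\le n$, then $h\notin B_{ij}(\x)$, so (\ref{transfer}) applies
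with $r=f(h,\x)$ and gives $\hat r(t,\x')\le f(h,\x)+\epsilon_{ij}$. Since
$\ln N_j\le t-u+2$, $i/n\le L(h)+1/n$ and $u>3$,
\[
\epsilon_{ij}\le\frac{28(t-u+2)+2u/3+\sqrt{8u}}{n_0}+\sqrt{\frac{8uL(h)}m}
\le\frac{28t}{n_0}+\sqrt{\frac{8uL(h)}m}.
\]
This proves (\ref{goal}). The last assertion follows from (\ref{Lambda}), because the
bound is non-decreasing in $t$.
\end{proof}

From now on $t$ is defined with $I_\beta$, and we abbreviate
\[
\lambda=\sqrt{\frac nm},\qquad D=\hat L(h,\x)-\hat r(t,\x'),\qquad
R=\frac{28\,t}{\min\{m,n\}}+\sqrt{\frac{8uL(h)}m},
\]
so that the theorem reads
\begin{equation}
(\lambda-1)\,\Delta(h,\x)\le D+R.
\label{short}
\end{equation}
We add three remarks.

1. For $m<n$ this is an upper bound on the gap. If $\x'$ is a subsample, the only
unobservable on the right is $L(h)$ in the confidence term. One may replace it by $1$ or
solve the resulting quadratic inequality. For $m>n$ we obtain a lower bound on the gap.

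2. The proof explains the term $D$. If $h$ owes its training error to a fluctuation of
the sample, then so does a set of hypotheses of prior volume about $e^{-t}$. On the
subsample fluctuations are larger by the factor $\lambda$, and a set of similar volume
must profit accordingly. This set need not contain $h$.

3. The order $\ln N$ in Theorem \ref{Theorem Gauss} (i) is optimal. If $W$ consists of
independent fair bits, $c=0$ and $n=\lceil(\ln N)/2\rceil$, then $\max S_n\le n/2$, while
$\E\max\sqrt n\,\Gamma=(1+o(1))\,n$ as $N\to\infty$.

\section{Interpretation of Theorem \ref{Theorem Main}\label{Section interpretation}}

In this section and the next we assume $m<n$.

\subsection{Recovering the square root}

We first bound $D$ in the worst case.

\begin{proposition}
\label{Proposition recover}
Let $\x'$ consist of $m$ entries of $\x$, whose indices are drawn uniformly without
replacement and independently of $(h,\x)$. Then with probability at least $1-\delta$
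\[
D\le2\sqrt{\frac{\hat L(h,\x)\,t}{m}}+\frac{2t}{\beta}.
\]
\end{proposition}

\begin{proof}
Condition on $(h,\x)$ and write $\hat L=\hat L(h,\x)$. Let
$\gamma=\min\{\beta,2(mt/\hat L)^{1/2}\}$, with $\gamma=\beta$ if $\hat L=0$. Let
$\gamma'=m(1-e^{-\gamma/m})$, so that $1-\gamma/(2m)\le\gamma'/\gamma\le1$.

Expectations of continuous convex functions of a sum are not larger under sampling
without replacement than with replacement \citep[Theorem 4]{hoeffding1963}. Together with
the convexity of the exponential this gives, for every $g$,
\[
\E_{\x'}e^{-\gamma\hat L(g,\x')}\le\big(1-\gamma'\hat L(g,\x)/m\big)^m
\le e^{-\gamma'\hat L(g,\x)}.
\]
Thus $\E_{\x'}Z_\gamma(\x')\le Z_{\gamma'}(\x)\le e^{-\gamma'A_\beta(\x)}$, where the last
step is Jensen's inequality with $\gamma'\le\beta$. By Markov's inequality and
(\ref{lower tail}), with probability at least $1-2e^{-u}\ge1-\delta$ we have both
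$\gamma A_\gamma(\x')\ge\gamma'A_\beta(\x)-u$ and $A_\beta(\x)\ge\hat L-u/\beta$. Then
(\ref{quantile}) at inverse temperature $\gamma$ yields
\[
\hat r(t,\x')\ge\Big(1-\frac{\gamma}{2m}\Big)\hat L-\frac u\beta-\frac{t+u}{\gamma}
\ge\hat L-\frac{\gamma\hat L}{2m}-\frac{2t}{\gamma}.
\]
Substitute the value of $\gamma$.
\end{proof}

Take $n=4m$ and $\beta\ge n$. If $\Delta=\Delta(h,\x)$ is positive, the confidence term
is at most $(32u\hat L/n)^{1/2}+\Delta/2+16u/n$. So (\ref{short}) and the proposition
give $\Delta=O\big((\hat Lt/n)^{1/2}+t/n\big)$, which is (\ref{old}).

\subsection{A matching lower bound}

Let $h'\sim\hat G_\beta(\x')$, and let $t'$, $D'$ and $R'$ be defined like $t$, $D$ and
$R$, with the roles of $(h,\x,n)$ and $(h',\x',m)$ exchanged. Theorem \ref{Theorem Main}
applies to both hypotheses. Together with (\ref{lower tail}) it shows that with
probability at least $1-3\delta$
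\begin{equation}
\begin{aligned}
(\lambda-1)\,\Delta(h,\x)&\le D+R, &\qquad I_\beta(h,\x)&\ge-u,\\
(\lambda^{-1}-1)\,\Delta(h',\x')&\le D'+R', & I_\beta(h',\x')&\ge-u.
\end{aligned}
\label{event}
\end{equation}

\begin{corollary}
\label{Corollary sandwich}
For every $\beta>0$, with probability at least $1-3\delta$,
\[
\Delta(h,\x)\le\frac{D+R}{\lambda-1}\le
\sqrt{\frac mn}\;\Delta(h',\x')+\frac{R+R'+6u/\beta}{\lambda-1}.
\]
\end{corollary}

\begin{proof}
Assume (\ref{event}). Then $t\le I_\beta(h,\x)+3u$, so by (\ref{quantile}) and
(\ref{density})
\[
D\le\hat L(h,\x)+t/\beta-A_\beta(\x')\le A_\beta(\x)-A_\beta(\x')+3u/\beta.
\]
In the same way $D'\le A_\beta(\x')-A_\beta(\x)+3u/\beta$. Hence
\[
D\le-D'+6u/\beta\le(1-\lambda^{-1})\Delta(h',\x')+R'+6u/\beta.
\]
Add $R$ and divide by $\lambda-1$.
\end{proof}

Let $m/n$ be any constant, say $0.99$, and let $\beta\ge\sqrt{nu}$. The last term is then
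$O\big((t+t')/n+\sqrt{u/n}\big)$. Up to this remainder the bound lies between the true
gaps of the Gibbs algorithm at two neighboring sample sizes. No constant factor is lost
in front of the gap, and this holds for each $\Hc$, $\pi$, $\ell$ and $\mu$.

\subsection{Low temperatures}

For large $\beta$ the quantile can be replaced by the training error of a second run. Put
$\tilde R=R+2t/\beta$ and $\tilde R'=R'+2t'/\beta$. For $\beta\ge m$ these have the same
order as $R$ and $R'$.

\begin{corollary}
\label{Corollary low}
With probability at least $1-3\delta$
\[
(\lambda-1)\,\Delta(h,\x)-\tilde R\;\le\;\hat L(h,\x)-\hat L(h',\x')\;\le\;
(1-\lambda^{-1})\,\Delta(h',\x')+\tilde R'.
\]
\end{corollary}

\begin{proof}
Assume (\ref{event}). By (\ref{quantile}) and (\ref{density}) we have
$\hat r(t,\x')\ge\hat L(h',\x')-(t+u)/\beta$, so
$D\le\hat L(h,\x)-\hat L(h',\x')+2t/\beta$. Likewise
$D'\le\hat L(h',\x')-\hat L(h,\x)+2t'/\beta$. Substitute both in (\ref{event}).
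\end{proof}

The case $n=4m$ is (\ref{new}). The complexity, which is hard to compute, now appears
only in the remainder, where a rough upper estimate may suffice. If the empirical
minimizers have prior mass $p>0$, then $I_\beta\le\ln(1/p)$ for all $\beta$, so the
remainder stays bounded in the zero-temperature limit.

\subsection{An example from binary classification}

Let the data be pairs $(z,y)$, where $z=0$ with probability $1-\theta$, $z=k$ with
probability $\theta/d$ for $k=1,\dots,d$, and $y$ is an independent uniform sign. A
hypothesis $g\in\Hc=\{-1,1\}^d$ predicts $g_k$ on input $k\ge1$ and $1$ on input $0$. We
take the 0-1 loss and the uniform prior, so $L\equiv1/2$ and $I_\beta\le d\ln2$. Fix
$\delta$ and $\alpha\in[0,1)$, and let
\[
n=4m\to\infty,\quad \beta\ge n,\quad d=\lceil n^{3/4}\rceil,\quad
\theta=(d/n)^\alpha,\quad w=\sqrt{\theta d/n}=(d/n)^{(1+\alpha)/2}.
\]
All limits below are in probability.

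The Gaussian vector of Theorem \ref{Theorem Gauss} is
$\Gamma_g=\frac12\big(\sqrt{1-\theta}\,\xi_0+\sqrt{\theta/d}\sum_kg_k\xi_k\big)$ with
independent standard normal $\xi_k$. Thus $\E\max\Gamma=c_0\sqrt{\theta d}$ with
$c_0=\E|\xi_1|/2$. Since $d/n$ and $\sqrt{u/n}$ are $o(w)$, part (ii) of that theorem
gives
\[
\min_g\hat L(g,\x)=\tfrac12-(c_0+o(1))w,\qquad
\min_g\hat L(g,\x')=\tfrac12-(2c_0+o(1))w.
\]
By (\ref{density}) and (\ref{lower tail}), with probability tending to one,
$\hat L(h,\x)$ exceeds its minimum by at most $(d\ln2+u)/\beta=o(w)$. Also $R=o(w)$ and
$\hat r(t,\x')\ge\min_g\hat L(g,\x')$. Therefore
\[
\Delta(h,\x)=(c_0+o(1))\,w\qquad\text{and}\qquad D+R\le(c_0+o(1))\,w,
\]
so Theorem \ref{Theorem Main} is asymptotically exact, including the constant.

For comparison let $s_k$ be the sum of the labels observed at input $k$. Under the
posterior the $h_k$ are independent with log-odds $\beta s_k/n$, and $|s_k|\to\infty$
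because $\theta n/d\to\infty$. The expected entropy of the posterior, which is the mean
of the nonnegative variable $d\ln2-I_\beta(h,\x)$, is thus $o(d)$. It follows that
$\Lambda_\beta\ge I_\beta=(1-o(1))\,d\ln2$, and (\ref{old}) has order $\sqrt{d/n}$ with
either complexity. For $\alpha$ close to $1$ the new bound is almost the square of the
old one.

A distribution-dependent prior $\pi'$ does not close this difference. By symmetry the
marginal law of $h$ is $\pi$, so by Markov's inequality the log-density relative to
$\pi'$ is at least $I_\beta-u$ with probability at least $1-e^{-u}$.

\subsection{The order of the remainder}

Let $\mu$ be uniform on $\{1,\dots,K\}$, $\Hc=\{0,1\}^K$ and $\ell(g,x)=g_x$. Under $\pi$
let the coordinates be independent with mean $q\le1/2$, and let $n=4m$. For both samples
the hypotheses with zero empirical loss have prior mass at least $(1-q)^n\ge e^{-2nq}$,
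so $\Lambda_\beta\le2nq$ and $t,t'\le2nq+2u$.

Let $\beta,K\to\infty$. The posterior sets the observed coordinates to zero with
probability tending to one, and leaves the law of the others unchanged. Hence $D\le0$
with probability tending to one, while $\Delta(h,\x)$ and $\Delta(h',\x')$ both converge
to $q$. If $nq/u$ is large, the confidence terms are negligible compared to $q$, and
$t/n=O(q)$.

So the constant $28$ in Theorem \ref{Theorem Main} cannot be replaced by a quantity
tending to zero. Moreover $\Delta(h,\x)-\frac12\Delta(h',\x')\to q/2$, so no bound of any
form satisfies Corollary \ref{Corollary sandwich} with a remainder of smaller order in
$t/n$ and $t'/n$.

\section{Other corollaries\label{Section other}}

Additional data can increase the true error of the Gibbs algorithm, but at low
temperatures only by the remainder.

\begin{corollary}
\label{Corollary monotone}
With probability at least $1-3\delta$
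\[
L(h)\le L(h')+\frac{\tilde R+\lambda\tilde R'}{\lambda-1}.
\]
\end{corollary}

\begin{proof}
Let $X=\hat L(h,\x)-\hat L(h',\x')$. Corollary \ref{Corollary low} gives
$\Delta(h,\x)\le(X+\tilde R)/(\lambda-1)$ and
$\Delta(h',\x')\ge\lambda(X-\tilde R')/(\lambda-1)$. On substitution in
$L(h)-L(h')=X+\Delta(h,\x)-\Delta(h',\x')$ the terms containing $X$ cancel.
\end{proof}

It is common practice to train on part of the data, validate on the rest, and then
retrain on everything. Validation estimates $L(h')$. For a fixed ratio $m/n$ and
$\beta\ge m$ the corollary transfers the resulting upper bound to the retrained
hypothesis, at a cost of order $(t+t')/n+\sqrt{u/n}$.

For finite classes there is a version in expectation without confidence terms.

\begin{corollary}
Let $\Hc$ be finite, let $h$ and $h'$ be any minimizers of the empirical loss on
$\x\sim\mu^n$ and $\x'\sim\mu^m$ respectively, and let $\epsilon=26\ln|\Hc|/m$. Then
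\[
(\lambda-1)\,\E\Delta(h,\x)-\epsilon\le\E\hat L(h,\x)-\E\hat L(h',\x')
\le(1-\lambda^{-1})\,\E\Delta(h',\x')+\epsilon,
\]
and $\E L(h)\le\E L(h')+\epsilon\,(\lambda+1)/(\lambda-1)$.
\end{corollary}

\begin{proof}
Repeat Step 1 in the proof of Theorem \ref{Theorem Main} with part (i) of Theorem
\ref{Theorem Gauss} in place of part (ii). This gives
$\E\hat L(h',\x')\le\E\min_gf(g,\x)+\epsilon\le\E f(h,\x)+\epsilon$, which is the first
inequality. The second follows by exchanging the samples, and the third as in the proof
of Corollary \ref{Corollary monotone}.
\end{proof}

\section{Other stochastic algorithms\label{Section beyond}}

The upper bound needs nothing of the algorithm but a density.

\begin{theorem}
For $\x\in\mathcal X^n$ let $Q(\x)$ be a probability measure on $\Hc$ with a jointly
measurable density $e^{I(h,\x)}$ relative to $\pi$. Then the inequality of Theorem
\ref{Theorem Main} holds with probability at least $1-\delta$ for $h\sim Q(\x)$ and
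$t=\max\{I(h,\x),0\}+2u$.
\end{theorem}

\begin{proof}
The law of $h$ enters the proof of Theorem \ref{Theorem Main} only through (\ref{rank}),
which uses only that $I_\beta$ is its log-density.
\end{proof}

For example $Q(\x)$ may be the Gibbs posterior of an unbounded surrogate loss, while
$\ell$ is the classification error. Then $I$ is at most the complexity $\Lambda_\beta$ of
the surrogate. Corollary \ref{Corollary sandwich}, in contrast, uses (\ref{density}) and
is specific to the Gibbs algorithm for $\ell$ itself.

\section{Related work\label{Section related}}

The closest work is \citet{maurer2025}, from which we take the setting, the complexity
$\Lambda_\beta$ and inequality (\ref{Lambda}). The change of measure in (\ref{rank}) is
that of the disintegrated PAC-Bayesian theorem \citep{catoni2007,rivasplata2020}.
\citet{maurer2026} write $I_\beta$ as an integral over temperatures and treat Langevin
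approximations, and \citet{wang2026} analyze Gibbs posteriors with singular learning
theory. The bounds of \citet{maurer2024} and \citet{harel2025} concern $\beta\lesssim n$.
The distribution of empirical errors was used earlier in the shell bounds of
\citet{langford2004}. Approximating the prior by independent draws, as in Step 2, also
appears there and in \citet{maurer2025}.

Rates faster than (\ref{old}) are available from relative and localized PAC-Bayesian
bounds \citep{catoni2007,mhammedi2019} and from local Rademacher complexities
\citep{koltchinskii2006}. These are shown to be small under variance or stability
conditions, and up to constant factors. Estimating the gap by resampling is an old idea,
and \citet{arlot2009} proves that it gives the right constant for regression by
histograms. \citet{cortes1994} extrapolate the test error with the help of the training
error curve, assuming power laws. \citet{kearns1999} relate cross-validation to the true
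error of empirical minimizers with a remainder of square-root order, and \citet{loog2019}
show that their learning curves need not be monotone. We know of no published bound with
the guarantee of Corollary \ref{Corollary sandwich}.

Replacing a maximum by a log-partition function and applying Lindeberg's method
\citep{chatterjee2005} gives Theorem \ref{Theorem Gauss} (i) with an error of order
$n^{1/3}(\ln N)^{2/3}$. Comparisons of this kind are used for random graphs and formulas
by \citet{dembo2017} and \citet{panchenko2018}. For the distribution function of the
normalized maximum, which we do not treat, \citet{chernozhukov2022} obtain the rate
$n^{-1/4}$, and \citet{chernozhukov2023} obtain $n^{-1/2}$ for non-degenerate covariance,
both up to logarithms. Our proof borrows two further ideas. The log-concavity of choice
probabilities, a consequence of the theorem of \citet{prekopa1973}, is known in economics
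\citep{caplin1991}. The function $U$ in Appendix \ref{Appendix Gauss} is an entropic
version of the inf- and sup-convolutions of \citet{lasry1986}.

\section{Conclusion and future directions}

Up to a remainder which is linear in the complexity, the generalization gap of the Gibbs
algorithm is governed by the growth of its free energy with the sample size. At low
temperatures this is the growth of its training error. The order of the remainder cannot
be improved.

The result has limitations. Unlike (\ref{source}) it concerns the gap of a bounded loss
on independent data and not an arbitrary function $F$. If the data are interpolated it
gives no better order than (\ref{old}). The constants have not been optimized, so for
moderate $n/\Lambda$ one should use the smaller of the two bounds. Better constants and
an extension to unbounded losses are left for future work.

\appendix

\section{Table of notation}

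\begin{tabular}{l|l}
\hline
$\x,\x'$ & samples of sizes $n$ and $m$\\
$h,h'$ & draws from $\hat G_\beta(\x)$ and $\hat G_\beta(\x')$\\
$L,\hat L,\Delta$ & true loss, empirical loss, gap $L-\hat L$\\
$\hat\varphi,\hat r$ & prior distribution function of $\hat L$, its $e^{-t}$-quantile\\
$Z_\beta,A_\beta$ & partition function, free energy\\
$I_\beta,\Lambda_\beta$ & log-density of the posterior, its upper bound (\ref{Lambda})\\
$u,t$ & $\ln(7\max\{m,n\}^2/\delta)$ and $\max\{I_\beta,0\}+2u$\\
$\lambda,D,R$ & $\sqrt{n/m}$, leading term and remainder in (\ref{short})\\
$\max z,\osc z$ & $\max_jz_j$ and $\max_jz_j-\min_jz_j$ for $z\in\mathbb R^N$\\
\hline
\end{tabular}

\section{Proof of Theorem \ref{Theorem Gauss}\label{Appendix Gauss}}

We first bound the Taylor remainder of a smoothed maximum by a Fisher information. We
then perturb the smoothed maximum by at most $(\ln N)/3$ in such a way that its
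second-order term absorbs this remainder. This proves the result for a Poisson number of
summands, from which the theorem is deduced.

\subsection{The smoothed maximum}

For $z\in\mathbb R^N$ let $\Phi(z)=\ln\sum_je^{z_j}$, so that
$\max z\le\Phi(z)\le\max z+\ln N$. Let $\Gamma$ be any centered Gaussian vector, possibly
degenerate. For $\tau\ge0$ and $b\in\mathbb R^N$ define
\[
V(\tau,b)=\E\,\Phi(b+\sqrt\tau\,\Gamma),\qquad
q=\nabla\Phi(b+\sqrt\tau\,\Gamma),\qquad
p=p(\tau,b)=\nabla_bV(\tau,b)=\E q.
\]
Both $q$ and $p$ are probability vectors with positive entries. All derivatives of $\Phi$
are bounded, which justifies differentiation under the expectation. Define the stochastic
matrix $P$, the matrix $M$ and an inner product by
\[
P_{jk}=\E[q_jq_k]/p_j,\qquad M=\mathrm{Id}-P,\qquad
\langle y,z\rangle=\sum_jp_jy_jz_j,\qquad \|y\|^2=\langle y,y\rangle .
\]
All of these depend on $(\tau,b)$.

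The Hessian of $V$ in $b$ is $\E[\operatorname{diag}(q)-qq^\top]=\operatorname{diag}(p)M$.
Thus $M$ is the Jacobian of $b\mapsto\ln p(\tau,b)$, with the logarithm taken
coordinatewise, and $M$ is self-adjoint for $\langle\cdot,\cdot\rangle$. Its spectrum
lies in $[0,1]$, because $V$ is convex in $b$ and
$\langle y,Py\rangle=\E(q\cdot y)^2\ge0$. Since $P$ is stochastic, we have for all $y$
\begin{equation}
\langle\mathbf 1,My\rangle=0,\qquad |(My)_j|\le\osc y,\qquad \osc(Py)\le\osc y.
\label{M facts}
\end{equation}
We also use the following inequalities, which hold because $(e^z-1-z)/z^2$ is increasing:
\begin{equation}
e^z-1-z\le\tfrac35z^2\quad\text{for }z\le\tfrac12,\qquad
e^z-1-z\le\tfrac{11}{20}z^2\quad\text{for }z\le\tfrac14.
\label{exp}
\end{equation}

\begin{lemma}
\label{Lemma Taylor}
If $\osc y\le1/2$, then
\[
\Big|V(\tau,b+y)-V(\tau,b)-\langle\mathbf 1,y\rangle-\tfrac12\langle y,My\rangle\Big|
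\le\tfrac15\,(\osc y)\,\|My\|^2 .
\]
\end{lemma}

\begin{proof}
Write $\sqrt\tau\,\Gamma=B\xi$ with a matrix $B$ and a standard normal vector $\xi$. The
function
\[
(b,\xi)\mapsto\exp\big((b+B\xi)_j-\Phi(b+B\xi)-|\xi|^2/2\big)
\]
is log-concave. Marginals of log-concave functions are log-concave \citep{prekopa1973},
so $p_j(\tau,\cdot)$ is log-concave. With $s=My$ and $\eta\in[0,1]$ it follows that
$p_j(\tau,b+\eta y)\le p_je^{\eta s_j}$. By (\ref{M facts}) and (\ref{exp})
\[
r_j(\eta):=p_j(\tau,b+\eta y)-p_j(1+\eta s_j)\le\tfrac35\eta^2p_js_j^2 .
\]
The $r_j(\eta)$ sum to zero, so their positive and negative parts have the same total.
Hence
\[
\Big|\sum_jr_j(\eta)y_j\Big|\le(\osc y)\sum_j\max\{r_j(\eta),0\}
\le\tfrac35\eta^2(\osc y)\|s\|^2 .
\]
The sum on the left equals
$\frac{d}{d\eta}V(\tau,b+\eta y)-\langle\mathbf 1,y\rangle-\eta\langle y,My\rangle$.
Integrate over $\eta\in[0,1]$.
\end{proof}

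\subsection{An entropic correction}

Fix $\sigma\in\{-1,1\}$ and let $a=\sigma/3$. By (\ref{M facts}) the map
$b\mapsto c-a\ln p(\tau,b)$ is a contraction in the maximum norm, with constant $2/3$. So
for every $\tau\ge0$ and $c\in\mathbb R^N$ there is a unique $b=b(\tau,c)$ with
\begin{equation}
c=b+a\ln p(\tau,b).
\label{fixed point}
\end{equation}
This solution is continuous in $(\tau,c)$ and $3$-Lipschitz in $c$. For $\tau>0$ it is
continuously differentiable by the implicit function theorem, since $\mathrm{Id}+aM$ is
invertible. Define
\[
U(\tau,c)=V(\tau,b(\tau,c)).
\]

\begin{lemma}
\label{Lemma U}
Let $b=b(\tau,c)$, and let $p$, $M$ and $\langle\cdot,\cdot\rangle$ refer to $(\tau,b)$.

(i) For $\tau>0$ we have $\partial_\tau U(\tau,c)=\frac12\E\langle\Gamma,M\Gamma\rangle$.

(ii) For all $z\in\mathbb R^N$ we have
$\sigma\big(U(\tau,c)-V(\tau,z)\big)\le\frac13\Phi\big((c-z)/a\big)$.

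(iii) For all $Y\in\mathbb R^N$ with $\osc Y\le1/4$,
\[
\sigma\Big(U(\tau,c+Y)-U(\tau,c)-\langle\mathbf 1,Y\rangle
-\tfrac12\langle Y,MY\rangle\Big)\le0 .
\]
\end{lemma}

\begin{proof}
(i) By (\ref{fixed point})
\[
p\cdot\partial_\tau b=-a\,\frac{d}{d\tau}\sum_jp_j(\tau,b(\tau,c))=0.
\]
So $\partial_\tau U(\tau,c)=(\partial_\tau V)(\tau,b)$, and the claim is the heat
equation for $V$.

(ii) Put $w=(b-z)/a$. By (\ref{fixed point}) $(c-z)/a=w+\ln p$, so the right hand side is
$\frac13\ln\sum_jp_je^{w_j}$. If $\sigma=1$, convexity of $V$ and Jensen's inequality
give
\[
V(\tau,b)-V(\tau,b-w/3)\le\tfrac13\sum_jp_jw_j\le\tfrac13\ln\sum_jp_je^{w_j}.
\]
If $\sigma=-1$, two applications of Jensen's inequality give
\[
V(\tau,b+w/3)-V(\tau,b)=\E\ln\sum_jq_je^{w_j/3}\le\ln\sum_jp_je^{w_j/3}
\le\tfrac13\ln\sum_jp_je^{w_j}.
\]

(iii) Let $s=MY$ and $y=Y-as$. We apply (ii) at the point $c+Y$ with $z=b+y$, for which
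$(c+Y-z)/a=\ln p+s$. Since $\langle\mathbf 1,s\rangle=0$ and $|s_j|\le1/4$, (\ref{exp})
gives
\begin{equation}
\sigma\big(U(\tau,c+Y)-V(\tau,b+y)\big)\le\tfrac13\ln\sum_jp_je^{s_j}
\le\tfrac{11}{60}\|s\|^2 .
\label{split}
\end{equation}
Furthermore $\langle\mathbf 1,y\rangle=\langle\mathbf 1,Y\rangle$,
$My=(\mathrm{Id}-aM)s$ and
\[
\tfrac12\langle y,My\rangle=\tfrac12\langle Y,MY\rangle-\tfrac\sigma3\|s\|^2
+\tfrac1{18}\langle s,Ms\rangle .
\]
If $\sigma=1$, then $y=\frac23Y+\frac13PY$, so $\osc y\le\frac14$ and $\|My\|\le\|s\|$.
If $\sigma=-1$, then $y=\frac43Y-\frac13PY$, so $\osc y\le\frac5{12}$ and
$\|My\|\le\frac43\|s\|$. In both cases Lemma \ref{Lemma Taylor} applies to $y$. Together
with (\ref{split}) it bounds the left hand side in (iii) by
\[
\big(\tfrac{11}{60}-\tfrac13\big)\|s\|^2+\tfrac\sigma{18}\langle s,Ms\rangle
+\tfrac15(\osc y)\|My\|^2 .
\]
Recall that $0\le\langle s,Ms\rangle\le\|s\|^2$. The last expression is therefore at most
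\begin{align*}
\big(\tfrac{11}{60}-\tfrac13+\tfrac1{18}+\tfrac1{20}\big)\|s\|^2
&=-\tfrac{2}{45}\|s\|^2 &&\text{if }\sigma=1,\\
\big(\tfrac{11}{60}-\tfrac13+\tfrac4{27}\big)\|s\|^2
&=-\tfrac1{540}\|s\|^2 &&\text{if }\sigma=-1. \qedhere
\end{align*}
\end{proof}

\subsection{Poisson sums}

\begin{lemma}
\label{Lemma Poisson}
Let $Y,Y_1,Y_2,\dots$ be iid, bounded and centered random vectors with $\osc Y\le1/4$,
and let $\Gamma$ have the covariance of $Y$. Let $X_\tau=\sum_{i\le J_\tau}Y_i$, where
$J_\tau$ is an independent Poisson variable with mean $\tau$. Then for all
$c\in\mathbb R^N$ and $n>0$
\[
\big|\E\max(c+X_n)-\E\max(c+\sqrt n\,\Gamma)\big|\le\tfrac43\ln N .
\]
\end{lemma}

\begin{proof}
We have $\E\langle\mathbf 1,Y\rangle=0$ and
$\E\langle Y,MY\rangle=\E\langle\Gamma,M\Gamma\rangle$. Parts (i) and (iii) of Lemma
\ref{Lemma U} therefore give, for all $\tau>0$ and $z\in\mathbb R^N$,
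\begin{equation}
\sigma\big(\E U(\tau,z+Y)-U(\tau,z)-\partial_\tau U(\tau,z)\big)\le0 .
\label{generator}
\end{equation}
For $\eta\in[0,n]$ consider
\[
\chi(\eta)=\E U(n-\eta,c+X_\eta)
=\sum_{k\ge0}e^{-\eta}\frac{\eta^k}{k!}\,\E U(n-\eta,c+Y_1+\dots+Y_k).
\]
Since $U$ is Lipschitz in its second argument and $\partial_\tau U$ is bounded, $\chi$ is
continuous on $[0,n]$ and may be differentiated termwise on $(0,n)$. The result is
\[
\chi'(\eta)=\E\big[U(n-\eta,c+X_\eta+Y)-U(n-\eta,c+X_\eta)
-\partial_\tau U(n-\eta,c+X_\eta)\big].
\]
By (\ref{generator}) $\sigma\chi'\le0$, so $\sigma\big(\E U(0,c+X_n)-U(n,c)\big)\le0$.
Lemma \ref{Lemma U} (ii) with $z=c$ then gives
\[
\sigma\big(\E U(0,c+X_n)-V(n,c)\big)\le\tfrac13\ln N .
\]
If $\sigma=1$, then $b(0,z)\ge z$ coordinatewise by (\ref{fixed point}). So
$U(0,z)\ge\max z$, while $V(n,c)\le\E\max(c+\sqrt n\,\Gamma)+\ln N$. If $\sigma=-1$, then
$b(0,z)\le z$. So $U(0,z)\le\max z+\ln N$, while $V(n,c)\ge\E\max(c+\sqrt n\,\Gamma)$.
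The two cases give the two halves of the assertion.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem \ref{Theorem Gauss} (i)]
For $N=1$ both expectations equal $c$, so let $N\ge2$. Extend the $W_i$ to an infinite
iid sequence and put $\phi(k)=\E\max(c+S_k)$. The vectors $(\E W-W_i)/8$ have oscillation
at most $1/4$. We apply Lemma \ref{Lemma Poisson} to them and to $c/8$, and obtain
\begin{equation}
\big|\E\phi(J_n)-\E\max(c+\sqrt n\,\Gamma)\big|\le\tfrac{32}3\ln N .
\label{Poisson}
\end{equation}

By Jensen's inequality $\phi$ is non-decreasing. Hoeffding's lemma gives the standard
estimate $\E\max S_k\le\sqrt{k(\ln N)/2}$. For $k\ge1$ the vector $S_{k+1}$ is the
average of $k+1$ vectors distributed like $(1+1/k)S_k$, obtained by omitting one summand
and rescaling. By convexity and subadditivity of the maximum
\[
\phi(k+1)-\phi(k)\le\frac1k\,\E\max S_k\le\sqrt{\frac{\ln N}{2k}}
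\le(1+\sqrt2)\sqrt{\frac{\ln N}2}\,\big(\sqrt{k+1}-\sqrt k\big).
\]
The final bound also holds for $k=0$, since $\phi(1)-\phi(0)\le\E\max S_1$. Summation
gives $|\phi(k)-\phi(n)|\le1.71\sqrt{\ln N}\,|\sqrt k-\sqrt n|$ for all $k$. Moreover
$\E|\sqrt{J_n}-\sqrt n|\le\E|J_n-n|/\sqrt n\le1$. Hence
\[
|\E\phi(J_n)-\phi(n)|\le1.71\sqrt{\ln N}\le2.1\ln N ,
\]
and the claim follows from (\ref{Poisson}), because $32/3+2.1<13$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theorem Gauss} (ii)]
Let $\Psi=\Phi(c+S_n)$. If all vectors except $W_i$ are fixed, then $\Psi$ equals a
constant minus
\[
\zeta=-\ln\sum_j\nu_je^{-W_{ij}},
\]
where the probability vector $\nu$ does not depend on $W_i$. By Jensen's inequality
$0\le\zeta\le\sum_j\nu_jW_{ij}\le1$. So the variance of $\zeta$ in $W_i$ is at most its
mean, which is at most $v$.

Averaging over $W_{i+1},\dots,W_n$ increases neither the range nor the variance. The
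increments of the Doob martingale of $\Psi$ are therefore bounded by $1$ in absolute
value and have conditional variance at most $v$. Bennett's bound on their conditional
exponential moments gives, for $0<\eta<3$,
\[
\ln\E e^{\pm\eta(\Psi-\E\Psi)}\le nv\,(e^\eta-1-\eta)\le\frac{nv\eta^2}{2(1-\eta/3)} .
\]
This implies $\pm(\Psi-\E\Psi)\le\sqrt{2nvu}+u/3$ with probability at least $1-e^{-u}$
\citep[Section 2.4]{boucheron2013}. Finally use $0\le\Psi-\max(c+S_n)\le\ln N$ and part
(i).
\end{proof}

\end{document}
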